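\documentclass{amsart}
\usepackage{amsmath,amssymb,esint}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\U{\mathcal{U}}
\def\wto{\rightharpoonup}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\cof}{cof}

\title[Uniform shape stability]{Uniform Shape Stability of Scalar Monotone Equations\\ and of Neumann Optimal Control Problems in Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider scalar, uniformly monotone and coercive elliptic equations of $p$-growth on arbitrary open subsets of a bounded set, with homogeneous Dirichlet, Neumann or mixed conditions. We prove that a domain perturbation which is stable in the energy norm for one operator and all right-hand sides is stable uniformly over all operators with given structure constants. The proof rests on an extension theorem that holds on every bounded open set after a set of optimally small measure is discarded. In the Neumann case, stability is equivalent to convergence of the sets in measure together with convergence of all condenser capacities. For $p\ge2$, the same condition is necessary and sufficient for the Mosco-stability, for all data, of Neumann control problems with solenoidal coefficients, coupled with a Hammerstein equation whose solution set is compact and depends continuously on the state. The Neumann case was left open by Kupenko and Manzo. We also show that the uniformity theorem is false in planar linearized elasticity.
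\end{abstract}

\maketitle

\section{Introduction}

Our purpose is to describe exactly those perturbations of an open set $\Omega\subset D\subset\R^N$ under which the following optimal control problem (OCP) is stable:
\begin{equation}\label{cost}
I_\Omega(\U,y,z)=\int_\Omega|z-z_d|^p\,dx\longrightarrow\inf
\end{equation}
subject to
\begin{gather}
z+\mathcal BF(y,\nabla y,z)=g\quad\text{in }D,\label{ham}\\
-\dv\big(\U(x)\Phi(\nabla y)-f_1\big)+|y|^{p-2}y=f_0\quad\text{in }\Omega,\label{pde}\\
\U\in U_{ad},\qquad y\in W^{1,p}(\Omega).\label{adm}
\end{gather}
Here $\Phi(\zeta)=(|\zeta_j|^{p-2}\zeta_j)_{j=1}^N$, the matrix $\U$ is the control, and \eqref{pde} carries its natural Neumann condition. For the Dirichlet version, sufficient geometric conditions were found by D'Apice, De Maio \& Kogut \cite{DDK} and, with the Hammerstein equation, by Kupenko \& Manzo \cite{KM}. The Neumann version is stated as open in \cite[Remark 5.2]{KM}.

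Much is known about Neumann problems with a \emph{fixed} operator. Their stability is governed by the Mosco convergence of the spaces $W^{1,p}(\Omega_n)$. Geometric conditions for this convergence are due to Chenais \cite{Che}, Chambolle \& Doveri \cite{CD}, Bucur \& Varchon \cite{BV}, Dal Maso, Ebobisse \& Ponsiglione \cite{DEP}, Giacomini \cite{Gi}, and Fornoni \& Rondi \cite{FR}.

In a control problem, however, the coefficients change with the domain. They may oscillate on the same scale as holes and cracks spread throughout $\Omega$. For Dirichlet conditions, simultaneous variation of operators and domains is well understood (Dal Maso \& Murat \cite{DM}, Calvo-Jurado \& Casado-D\'\i az \cite{CC}), since a state extended by zero is a Sobolev function. For Neumann conditions the extended gradient is not curl-free, and compensated compactness is not directly available. The results we know of therefore assume more. They require extension operators or strong connectedness (Marchenko \& Khruslov \cite{MK}, Briane, Damlamian \& Donato \cite{BDD}), or a bound on the area of the cracks (Giacomini \& Ponsiglione \cite{GP}).

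We show that along a stable perturbation no such assumption is needed. Let $\mathcal M$ be the class of scalar monotone operators defined by \eqref{struct}, where $1<p<\infty$. Our main result, Theorem~\ref{main}, says that Mosco convergence of the energy spaces by itself implies
\[
\sup_{a\in\mathcal M}\Big(\|y_{\Omega_n,a}-y_{\Omega,a}\|_{L^p(D)}+\|\nabla y_{\Omega_n,a}-\nabla y_{\Omega,a}\|_{L^p(D)}\Big)\longrightarrow0
\]
for each right-hand side. The open sets are arbitrary, and the boundary conditions may be Dirichlet, Neumann or mixed. Thus no choice of microstructure can detect a perturbation that is invisible for one material. For Neumann conditions, Theorem~\ref{captheorem} characterizes these perturbations by capacities, in every dimension. Theorem~\ref{ocp} then settles the stability of \eqref{cost}--\eqref{adm} for $p\ge2$ and solenoidal controls, under a continuity hypothesis on \eqref{ham} modelled on \cite{KM}.

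The main tool is the extension result in Theorem~\ref{ext}. It resembles the estimates for functions with a small jump set of De Giorgi, Carriero \& Leaci \cite{DCL}, Ambrosio \cite{Am}, and Cagnetti, Chambolle \& Scardia \cite{CCS}. We borrow truncation between quantiles from \cite{DCL} and the use of maximal functions from \cite{Am}. In our theorem the area of the cracks plays no role. It is replaced by a number which measures how much they obstruct a constant flux.

Uniformity is not an abstract consequence of Mosco convergence. In Theorem~\ref{elast} we construct traction-free cracks in a square which are asymptotically invisible for each fixed elasticity tensor, but which change the homogenized limit of a laminate.

\section{Notation and preliminaries}

Let $D\subset\R^N$, $N\ge2$, be bounded and open, and let $1<p<\infty$ and $q=p/(p-1)$. The sets $\Omega,\Omega_n,G$ are arbitrary open subsets of $D$. We write $|E|$ for Lebesgue measure, $\fint$ for a mean value, and $T_k(t)=\max\{-k,\min\{t,k\}\}$.

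If $u\in W^{1,p}(\Omega)$, \emph{both $u$ and $\nabla u$ are extended by zero outside $\Omega$}. We put
\[
Ju=(u,\nabla u)\in X:=L^p(D;\R^{1+N}),
\]
and denote the pairing of $X^*=L^q(D;\R^{1+N})$ with $X$ by $\langle\cdot,\cdot\rangle$.

\begin{definition}
A linear subspace $W\subset W^{1,p}(\Omega)$ has property (V) if it contains $\varphi u$ and $T\circ u$ whenever $u\in W$, $\varphi\in C^\infty(\R^N)$, and $T:\R\to\R$ is continuous and piecewise affine, with finitely many pieces and $T(0)=0$. An \emph{energy space} on $\Omega$ is a closed subspace $V$ with property (V) which contains $W^{1,p}_0(\Omega)$.
\end{definition}

Examples are $W_0^{1,p}(\Omega)$, $W^{1,p}(\Omega)$, and the closure of the functions vanishing near a given part of $\partial\Omega$. If $u\in V$ and $h\in W^{1,p}(\R^N)$ are both bounded, then $hu\in V$, as one sees by mollifying $h$.

\textit{Monotone operators.} Let $s=\max\{p,2\}$ and $\alpha,\beta>0$. The class $\mathcal M$, assumed nonempty, consists of the Carath\'eodory maps $a:D\times\R^{1+N}\to\R^{1+N}$ such that
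\begin{equation}\label{struct}
\begin{gathered}
|a(x,\xi)|\le\beta|\xi|^{p-1},\\
(a(x,\xi)-a(x,\eta))\cdot(\xi-\eta)\ge\alpha|\xi-\eta|^s(|\xi|+|\eta|)^{p-s}\quad(\xi\ne\eta).
\end{gathered}
\end{equation}
In particular $a(x,\xi)\cdot\xi\ge\alpha|\xi|^p$. By H\"older's inequality,
\begin{equation}\label{mono}
\alpha\|\xi-\eta\|_p^s\le(\|\xi\|_p+\|\eta\|_p)^{s-p}\,\langle a(\xi)-a(\eta),\xi-\eta\rangle\qquad\forall\,\xi,\eta\in X.
\end{equation}
For an energy space $V$ and $f=(f_0,f_1)\in X^*$, the Browder--Minty theorem gives a unique $y=y(V,a,f)\in V$ with
\begin{equation}\label{state}
\langle a(Jy)-f,Jv\rangle=0\qquad\forall\,v\in V.
\end{equation}
It satisfies $\alpha\|Jy\|_p^{p-1}\le\|f\|_q$.

\textit{Two known results.} We shall use the following theorems.

\begin{theorem}[Bogovski\u\i, see {\cite[Section III.3]{Ga}}]\label{bog}
Let $B$ be a ball of radius $r$, let $N<\ell<\infty$, and let $h\in L^\infty(B)$ have mean zero. There is $\Psi\in W_0^{1,\ell}(B;\R^N)$ with $\dv\Psi=h$ and
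\[
r^{-1}\|\Psi\|_\infty+\Big(\fint_B|\nabla\Psi|^\ell\Big)^{1/\ell}\le C(N,\ell)\|h\|_\infty .
\]
\end{theorem}

\begin{theorem}[{\cite[Lemma 1.2]{FMP}}]\label{decomp}
Let $u_n$ be bounded in $W^{1,p}(B)$, where $B$ is a ball. Along a subsequence there are $z_n\in W^{1,p}(B)$ such that $|\nabla z_n|^p$ is equi-integrable and $|\{Jz_n\ne Ju_n\}|\to0$.
\end{theorem}

\subsection{Capacity}
For disjoint compact sets $K_0,K_1$, the capacity of the condenser $(K_0,K_1)$ in $G$ is
\[
\capa(K_0,K_1;G)=\min\Big\{\int_G|\nabla u|^p:\ u\in W^{1,p}(G),\ u=i\text{ a.e. on }K_i\cap G,\ i=0,1\Big\}.
\]
By truncation and weak compactness, there is a minimizer with values in $[0,1]$. We call any such minimizer a \emph{potential}.

\subsection{Convergence of spaces}
Let $V_n$ and $V$ be energy spaces on $\Omega_n$ and $\Omega$. We say that $V_n\to V$ \emph{in the sense of Mosco} if
\begin{enumerate}
\item[$(M_1)$] for every $u\in V$ there are $u_n\in V_n$ with $Ju_n\to Ju$ in $X$;
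\item[$(M_2)$] if $u_n\in V_n$ and a subsequence of $Ju_n$ converges weakly in $X$, then its limit belongs to $JV$.
\end{enumerate}
No Hausdorff convergence is assumed. In particular, $\partial\Omega_n$ may become dense in $\Omega$.

\section{Setting of the optimal control problem and existence result}

Whenever we speak of the OCP \eqref{cost}--\eqref{adm}, we assume $p\ge2$. As in \cite{KM}, controls are measurable symmetric matrices on $D$ which satisfy, for fixed $\alpha_0,\beta_0>0$ and all $\zeta,\zeta'\in\R^N$,
\[
|\U_{ij}|\le\beta_0,\qquad \U(\Phi(\zeta)-\Phi(\zeta'))\cdot(\zeta-\zeta')\ge0,\qquad \U\Phi(\zeta)\cdot\zeta\ge\alpha_0\sum_j|\zeta_j|^p .
\]
The maps $a_\U(x,t,\zeta)=(|t|^{p-2}t,\,\U(x)\Phi(\zeta))$ all lie in one class $\mathcal M$. This is clear for $p=2$. For $p>2$, differentiating the monotonicity condition at $\zeta=e_j$ gives $h_j\,(\U e_j\cdot h)\ge0$ for all $h\in\R^N$. Hence $\U$ is diagonal, with entries in $[\alpha_0,\beta_0]$, and \eqref{struct} follows.

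\begin{definition}
A nonempty weakly-$*$ closed set $U_{ad}$ of controls is \emph{solenoidal} if the distributions $\dv(\U e_j)$, where $\U\in U_{ad}$ and $1\le j\le N$, lie in a compact subset of $W^{-1,q}(D)$.
\end{definition}

Let $\mathcal B:L^q(D)\to L^p(D)$, $F:X\times L^p(D)\to L^q(D)$ and $g,z_d\in L^p(D)$ be given. Put $\mathcal H(\xi)=\{z\in L^p(D):z+\mathcal BF(\xi,z)=g\}$. Our hypothesis (H) is that these sets are nonempty and that, whenever $\xi_n\to\xi$ in $X$,
\begin{enumerate}
\item[$(H_1)$] every sequence $z_n\in\mathcal H(\xi_n)$ has a subsequence converging in $L^p(D)$ to an element of $\mathcal H(\xi)$;
\item[$(H_2)$] every element of $\mathcal H(\xi)$ is the limit in $L^p(D)$ of some $z_n\in\mathcal H(\xi_n)$.
\end{enumerate}
These are the counterparts of Corollary 1 and of property $(\mathfrak B)$ in \cite{KM}.

\begin{remark}
Hypothesis (H) holds for the model $F=|y|^{p-2}y+|z|^{p-2}z$ of \cite{KM}, with any bounded linear $\mathcal B\ge0$. Indeed, for $w=|z|^{p-2}z$ the equation reads
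\[
|w|^{q-2}w+\mathcal Bw=g-\mathcal B(|y|^{p-2}y).
\]
The left-hand side is continuous and coercive, and it satisfies the analogue of \eqref{mono} in $L^q$. It therefore has a continuous inverse.
\end{remark}

A triplet $(\U,y,z)$ is \emph{admissible} on $\Omega$ if $\U\in U_{ad}$, $y=y(W^{1,p}(\Omega),a_\U,f)$ and $z\in\mathcal H(Jy)$. The next statement adapts the compensated compactness argument used in \cite{DDK,KM}.

\begin{proposition}\label{sol}
Let $U_{ad}$ be solenoidal and let $V$ be an energy space. If $\U_n\in U_{ad}$ converge weakly-$*$ to $\U$, then $y(V,a_{\U_n},f)\to y(V,a_\U,f)$ strongly in $V$.
\end{proposition}

\begin{proof}
Call these states $u_n$ and $y$, and put $a_n=a_{\U_n}$. Passing to a subsequence, let $u_n\wto u$ in $V$. For $h\in C_0^\infty(\Omega;\R^N)$,
\[
\int\U_nh\cdot\nabla(u_n-u)=-\sum_j\big\langle\dv(\U_ne_j),h_j(u_n-u)\big\rangle-\sum_j\int(u_n-u)\,\U_ne_j\cdot\nabla h_j .
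\]
This tends to zero, by compactness of the divergences and by Rellich's theorem. Approximating $\Phi(\nabla y)$ in $L^q$ by such $h$, we get $\langle a_n(Jy),Ju_n-Ju\rangle\to0$. Since $a_n(Jy)\wto a_\U(Jy)$,
\begin{align*}
\langle a_n(Ju_n)-a_n(Jy),Ju_n-Jy\rangle&=\langle f-a_n(Jy),Ju_n-Jy\rangle\\
&\to\langle f-a_\U(Jy),Ju-Jy\rangle=0 .
\end{align*}
Now apply \eqref{mono}.
\end{proof}

\begin{theorem}
If $U_{ad}$ is solenoidal and (H) holds, then \eqref{cost}--\eqref{adm} has an optimal triplet on every open set $\Omega\subset D$.
\end{theorem}

\begin{proof}
Take a minimizing sequence whose controls converge weakly-$*$. By Proposition~\ref{sol} and $(H_1)$, a subsequence of $(y_n,z_n)$ converges strongly. The limit triplet is admissible and attains the infimum.
\end{proof}

\section{Domain perturbations for the state equation}

\subsection{Extension outside a small set}
For a subspace $W\subset W^{1,p}(G)$, put
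\[
\delta(W)=\sup\Big\{\Big|\int_G\nabla u\,dx\Big|:\ u\in W,\ \|\nabla u\|_p\le1\Big\}\le|G|^{1/q}.
\]
For instance, $\delta(W_0^{1,p}(G))=0$. This single number controls the extension of all functions in $W$.

\begin{theorem}\label{ext}
There is $C=C(N,p)$ with the following property. Let $G$ be any bounded open set and let $W\subset W^{1,p}(G)$ have property (V). Then there is an open set $E\subset\R^N$ with
\[
|E|\le C\,\delta(W)^q
\]
such that for every $u\in W$ there is a compactly supported $v\in W^{1,p}(\R^N)$ satisfying
\[
Jv=Ju\ \text{ a.e. in }\R^N\setminus E,\qquad\|v\|_p\le C\|u\|_p,\qquad\|\nabla v\|_p\le C\|\nabla u\|_p .
\]
\end{theorem}

\begin{proof}
{\bf Step 1. Integration by parts.} The functional $\nabla u\mapsto\int\partial_iu$ has norm at most $\delta(W)$ on $\{\nabla u:u\in W\}$. By the Hahn--Banach theorem there is a matrix field $P\in L^q$, vanishing outside $G$, such that
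\[
\|P\|_q\le C\delta(W),\qquad\int\nabla u=\int P\nabla u\quad\forall\,u\in W.
\]
Let $w\in W$ be bounded and let $\Psi\in C_0^\infty(\R^N;\R^N)$. Apply the $i$-th component of this identity to $\Psi_iw$ and sum over $i$. This gives
\begin{equation}\label{parts}
\int w\dv\Psi=\int w\,P:\nabla\Psi-\int\Psi\cdot(I-P)\nabla w .
\end{equation}
By density, \eqref{parts} holds for $\Psi\in W_0^{1,\ell}(B;\R^N)$, where $B$ is any ball and $\ell=p+N$.

{\bf Step 2. A Poincar\'e inequality for quantiles.} Fix a mollifier $\eta\ge0$ supported in the unit ball $B_1$, and let $\lambda=1/(3|B_1|\max\eta)$. We claim that there is $\kappa=\kappa(N,p)>0$ with the following property. Let $B$ be a ball of radius $r$ with $\fint_B|P|^q\le\kappa$. Let $u\in W$ and $0\le t_1<t_2$ be such that
\[
A_1=B\cap\{u\le t_1\}\quad\text{and}\quad A_2=B\cap\{u\ge t_2\}
\]
both have measure at least $\lambda|B|$. Then
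\begin{equation}\label{quant}
t_2-t_1\le Cr\Big(\fint_B|\nabla u|^p\Big)^{1/p}.
\end{equation}

To see this, take
\[
w=\min\{(u-t_1)^+,\,t_2-t_1\}\in W,\qquad h=|B|\Big(\frac{\chi_{A_2}}{|A_2|}-\frac{\chi_{A_1}}{|A_1|}\Big).
\]
Then $h$ has mean zero, $|h|\le1/\lambda$, and $\fint_Bwh=t_2-t_1$. Insert the field $\Psi$ of Theorem~\ref{bog} into \eqref{parts}. H\"older's inequality gives
\[
t_2-t_1\le C\kappa^{1/q}(t_2-t_1)+Cr(1+\kappa^{1/q})\Big(\fint_B|\nabla u|^p\Big)^{1/p}.
\]
For small $\kappa$ the first term is absorbed, which proves \eqref{quant}.

{\bf Step 3. The exceptional set.} Let $E$ be the union of all open balls $B$ with $\fint_B|P|^q>3^{-N}\kappa$. It is bounded, and the Vitali covering lemma gives $|E|\le C\|P\|_q^q\le C\delta(W)^q$. Put $d(x)=\dist(x,\R^N\setminus E)$. If $r>0$ and $r\ge d(x)/2$, then $B(x,3r)\not\subset E$. Hence $\fint_{B(x,r)}|P|^q\le\kappa$, and Step 2 applies to $B(x,r)$.

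{\bf Step 4. The extension.} Treating $u^+$ and $u^-$ separately, we may assume $u\ge0$. Choose a smooth $\theta:[0,1]\to[0,1]$ equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. With $\eta_r=r^{-N}\eta(\cdot/r)$, define a smoothed median $M$ of $u$ by
\[
\mu(x,r,t)=(\eta_r*\chi_{\{u>t\}})(x),\qquad M(x,r)=\int_0^\infty\theta(\mu(x,r,t))\,dt .
\]
Locally in $(x,r)$ only a bounded range of $t$ contributes, so $M\in C^1(\R^N\times(0,\infty))$. Since $\theta(\mu)\le3\mu$,
\begin{equation}\label{M0}
0\le M(x,r)\le3(\eta_r*u)(x)\le C\Big(\fint_{B(x,r)}u^p\Big)^{1/p}.
\end{equation}

Let $r\ge d(x)/2$. If $\frac13\le\mu(x,r,t)\le\frac23$, then $\{u>t\}$ and $\{u\le t\}$ each fill at least the fraction $\lambda$ of $B(x,r)$. So any two such levels $t\ge0$ satisfy \eqref{quant}. Only these levels contribute to $\nabla_{x,r}M$, and $|\nabla_{x,r}\mu|\le C/r$. Therefore
\begin{equation}\label{M1}
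|\nabla_{x,r}M(x,r)|\le C\Big(\fint_{B(x,r)}|\nabla u|^p\Big)^{1/p}.
\end{equation}

For $0<\e<1$ put $\rho=\max\{\e,d/2\}$ and $v_\e(x)=M(x,\rho(x))$. These functions are Lipschitz and are supported in one fixed ball. If $|x-x'|<\rho(x)$, then $\frac12\rho(x)\le\rho(x')\le\frac32\rho(x)$. Fubini's theorem thus gives
\[
\int_{\R^N}\fint_{B(x,\rho(x))}\omega\,dx'\,dx\le C\int_{\R^N}\omega\qquad\text{for all }\omega\ge0 .
\]
By \eqref{M0} and \eqref{M1}, $\|v_\e\|_p\le C\|u\|_p$ and $\|\nabla v_\e\|_p\le C\|\nabla u\|_p$. Along a sequence $\e\to0$, the functions $v_\e$ converge weakly in $W^{1,p}(\R^N)$ and a.e. to some $v$ with the same bounds.

Let $x\notin E$ be a Lebesgue point of $u$, and let $\gamma>0$. As $\e\to0$, we have $\mu(x,\e,u(x)-\gamma)\to1$ and $\mu(x,\e,u(x)+\gamma)\to0$. Since $\mu$ is monotone in $t$, it follows that $v_\e(x)=M(x,\e)\to u(x)$. Thus $v=u$ a.e. outside $E$. By locality of weak gradients, $\nabla v=\nabla u$ a.e. in $G\setminus E$, and $\nabla v=0$ a.e. outside $G\cup E$.
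\end{proof}

\begin{remark}
The bound on $|E|$ is optimal, up to a constant, for every $W$. If a set $E$ has the stated extension property, then $\int\nabla u=\int_E(\nabla u-\nabla v)$. Hence $\delta(W)\le(1+C)|E|^{1/q}$.
\end{remark}

For a compact set $K$, let $V_n[K]$ consist of the functions of $V_n$ that vanish a.e. outside $K$. This space has property (V).

\begin{lemma}\label{defect}
Let energy spaces $V_n,V$ satisfy $(M_2)$. Then:
\begin{enumerate}
\item[(a)] $\delta(V_n[K])\to0$ for every compact $K\subset\Omega$;
\item[(b)] if $u_n\in V_n$ and $Ju_n\wto Ju$, then $u_n\to u$ in measure on $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u_n\in V_n[K]$ with $\|\nabla u_n\|_p\le1$. For fixed $k$, every weak cluster point of $JT_k(u_n)$ has the form $Jw$, where $w\in W^{1,p}(\Omega)$ vanishes outside $K$. For such $w$ we have $\int\nabla w=0$. Hence $\int\nabla T_k(u_n)\to0$, and we can choose $k_n\to\infty$ with $\int\nabla T_{k_n}(u_n)\to0$.

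The functions $w_n=\min\{|u_n|/k_n,1\}$ satisfy $\|\nabla w_n\|_p\to0$. By $(M_2)$, their weak cluster points have zero gradient and compact support in $\Omega$, so they vanish. Therefore $|\{|u_n|\ge k_n\}|\le\int w_n\to0$. H\"older's inequality now gives $\int\nabla(u_n-T_{k_n}(u_n))\to0$, and so $\int\nabla u_n\to0$.

(b) Let $\phi\in C_0^\infty(\Omega)$ and $K=\operatorname{supp}\phi$. By (a) and Theorem~\ref{ext}, there is a bounded sequence $v_n$ in $W^{1,p}(\R^N)$ with $v_n=\phi u_n$ outside sets whose measure tends to zero. Then $\|\phi u_n-v_n\|_1\to0$. By Rellich's theorem $\phi u_n$ is precompact in $L^1(D)$, so it converges there to $\phi u$.
\end{proof}

\subsection{Uniform stability}
We need one fact about a fixed domain.

\begin{lemma}\label{equi}
Let $V$ be an energy space on $\Omega$, let $f\in X^*$ and $a_n\in\mathcal M$, and put $u_n=y(V,a_n,f)$. Then $|Ju_n|^p$ is equi-integrable along a subsequence.
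\end{lemma}

The proof is in the Appendix. We can now prove the main result.

\begin{theorem}\label{main}
Let $V_n$ and $V$ be energy spaces on arbitrary open sets $\Omega_n,\Omega\subset D$. The following are equivalent:
\begin{enumerate}
\item[(i)] $V_n\to V$ in the sense of Mosco;
\item[(ii)] for every $f\in X^*$,
\[
\lim_{n\to\infty}\ \sup_{a\in\mathcal M}\|Jy(V_n,a,f)-Jy(V,a,f)\|_p=0;
\]
\item[(iii)] there is one $a\in\mathcal M$ such that $Jy(V_n,a,f)\to Jy(V,a,f)$ in $X$ for every $f\in X^*$.
\end{enumerate}
\end{theorem}

The equivalence of (i) and (iii) is classical (compare \cite{DEP} and \cite[Theorem 2.13]{FR}). The new assertion is that they imply (ii).

\begin{proof}
Clearly (ii) implies (iii). Assume (iii). For $u\in V$, the choice $f=a(Ju)$ gives $(M_1)$. Next let $f$ annihilate $JV$. Then $y(V,a,f)=0$, so $y_n=y(V_n,a,f)$ satisfies $Jy_n\to0$. For every bounded sequence $u_n\in V_n$ we get $\langle f,Ju_n\rangle=\langle a(Jy_n),Ju_n\rangle\to0$. By the Hahn--Banach theorem this is $(M_2)$.

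Now assume (i). Let $a_n\in\mathcal M$ be arbitrary, and put
\[
y_n=y(V_n,a_n,f),\qquad u_n=y(V,a_n,f).
\]
Since (i) passes to subsequences, it suffices to show that $Jy_n-Ju_n\to0$ along a subsequence. By $(M_2)$ and Lemma~\ref{equi}, we may assume that $Jy_n\wto Jy$ and $Ju_n\wto Ju$ with $y,u\in V$, and that $|Ju_n|^p$ is equi-integrable. The fields
\[
\sigma_n=a_n(Jy_n)-f,\qquad\tau_n=a_n(Ju_n)-f
\]
are bounded in $X^*$, and $|\tau_n|^q$ is equi-integrable. By \eqref{state}, $\sigma_n$ annihilates $JV_n$ and $\tau_n$ annihilates $JV$. Hence
\begin{equation}\label{cross}
\langle a_n(Jy_n)-a_n(Ju_n),Jy_n-Ju_n\rangle=-\langle\sigma_n,Ju_n\rangle-\langle\tau_n,Jy_n\rangle .
\end{equation}
By \eqref{mono}, it is enough to show that both terms on the right tend to zero.

Choose $\phi,\psi\in C_0^\infty(\Omega)$ with values in $[0,1]$ and with $\psi=1$ near $K=\operatorname{supp}\phi$. The set $\Omega_\phi=\Omega\cap\{\phi<1\}$ can be given arbitrarily small measure.

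{\bf Step 1.} We prove that $\dist(Ju_n,JV_n)\to0$, which implies $\langle\sigma_n,Ju_n\rangle\to0$.

Put $h_n=\phi\,T_1(u_n-u)\in W^{1,p}(\R^N)$. Then $|h_n|\le1$ and $|Jh_n|^p$ is equi-integrable. By Rellich's theorem, $u_n\to u$ in measure. Together with equi-integrability, this gives
\begin{equation}\label{cut}
\limsup_n\|J(u_n-u)-Jh_n\|_p\le\sup_n\|J(u_n-u)\|_{L^p(\Omega_\phi)} .
\end{equation}
By $(M_1)$ there are $\psi_n\in V_n$ with $J\psi_n\to J\psi$. Replacing $\psi_n$ by $T_2(\psi_n)$ preserves this convergence, so we may assume $|\psi_n|\le2$. Then $h_n\psi_n\in V_n$. Since $h_n=h_n\psi$,
\[
J(h_n\psi_n)-Jh_n=h_n(J\psi_n-J\psi)+\big(0,(\psi_n-\psi)\nabla h_n\big)\to0\quad\text{in }X .
\]
For the last term we used that $\psi_n-\psi$ is bounded and tends to zero in measure. Also $\dist(Ju,JV_n)\to0$ by $(M_1)$. So $\limsup_n\dist(Ju_n,JV_n)$ is at most the right-hand side of \eqref{cut}, which tends to zero with $|\Omega_\phi|$.

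{\bf Step 2.} We prove that $\langle\tau_n,Jy_n\rangle\to0$.

Take $\bar y_n\in V_n$ with $J\bar y_n\to Jy$. Since $\langle\tau_n,Jy\rangle=0$, we may replace $y_n$ by $w_n=y_n-\bar y_n$, for which $Jw_n\wto0$. Apply Theorem~\ref{ext} to $\phi w_n\in V_n[K]$. We obtain a bounded sequence $v_n$ in $W^{1,p}(\R^N)$ with $Jv_n=J(\phi w_n)$ outside a set $E_n$. By Lemma~\ref{defect}(a), $|E_n|\to0$. Write
\[
Jw_n=J(\psi v_n)+\big[J(\phi w_n)-J(\psi v_n)\big]-(0,w_n\nabla\phi)+(1-\phi)Jw_n .
\]

The first term is annihilated by $\tau_n$, because $\psi v_n\in W_0^{1,p}(\Omega)\subset V$. The second vanishes outside $E_n$. The third tends to zero in measure by Lemma~\ref{defect}(b). The second and third terms are bounded in $X$ and $|\tau_n|^q$ is equi-integrable, so their pairings with $\tau_n$ tend to zero.

For the last term, note that $\tau_n=-f$ and $\phi=0$ on $D\setminus\Omega$. The integral over this set therefore tends to zero by weak convergence. We are left with
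\[
\limsup_n|\langle\tau_n,Jw_n\rangle|\le\sup_n\|Jw_n\|_p\,\sup_n\|\tau_n\|_{L^q(\Omega_\phi)},
\]
and the right-hand side tends to zero with $|\Omega_\phi|$.
\end{proof}

\subsection{A criterion for Neumann conditions}
The following is an asymptotic form of the description of removable sets by condenser capacities, which goes back to Ahlfors \& Beurling \cite{AB}. The idea of approximating Sobolev functions by sums of potentials comes from Vodop'yanov \& Gol'dshtein \cite{VG}.

\begin{theorem}\label{captheorem}
For arbitrary open sets $\Omega_n,\Omega\subset D$, the spaces $V_n=W^{1,p}(\Omega_n)$ converge to $V=W^{1,p}(\Omega)$ in the sense of Mosco if and only if
\begin{equation}\label{C}
\begin{gathered}
|\Omega_n\triangle\Omega|\to0\quad\text{and}\quad\capa(K_0,K_1;\Omega_n)\to\capa(K_0,K_1;\Omega)\\
\text{for all disjoint compact sets }K_0,K_1\subset\Omega .
\end{gathered}
\end{equation}
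\end{theorem}

\begin{proof}
{\bf Step 1. Necessity.} Applied to the constant function $1$, conditions $(M_1)$ and $(M_2)$ give $|\Omega\setminus\Omega_n|\to0$ and $|\Omega_n\setminus\Omega|\to0$. By $(M_2)$, a weak limit of potentials in $\Omega_n$ is a competitor in $\Omega$. Hence $\liminf\capa(K_0,K_1;\Omega_n)\ge\capa(K_0,K_1;\Omega)$.

Conversely, let $v$ be a potential in $\Omega$. Take $v_n\in V_n$ with $Jv_n\to Jv$, and $\phi\in C_0^\infty(\Omega)$ equal to $1$ on $K_0\cup K_1$. The functions $\phi v+(1-\phi)v_n$ are competitors in $\Omega_n$, and their energies tend to that of $v$.

{\bf Step 2. Condition \eqref{C} implies $(M_2)$.} Let $Ju_n\wto(u,\xi)$ along a subsequence. The limit vanishes outside $\Omega$, because $|\Omega_n\setminus\Omega|\to0$. Let $\Lambda$ be the distributional gradient of $u$ in $\Omega$ minus $\xi$. We must show that $\Lambda=0$.

For $\overline B(x_0,3r)\subset\Omega$, take $K_1=\overline B(x_0,r)$ and $K_0=\overline B(x_0,3r)\setminus B(x_0,2r)$. Let $R$ be the open ring between them. A potential in $\Omega$ is the radial function $v$ which is $p$-harmonic in $R$ and vanishes outside $B(x_0,2r)$. In $R$ we have
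\[
\sigma:=|\nabla v|^{p-2}\nabla v=-c\,\frac{x-x_0}{|x-x_0|^N},\qquad c>0 .
\]
For $\varphi\in C_0^\infty(R)$ and $|t|\le1$, the function $v+t\varphi u_n$ is a competitor in $\Omega_n$. Therefore
\[
\capa(K_0,K_1;\Omega_n)\le\capa(K_0,K_1;\Omega)+pt\int\sigma\cdot\nabla(\varphi u_n)+C|t|^{\min\{p,2\}},
\]
with $C$ independent of $n$ and $t$. Let $n\to\infty$ and then $t\to0^\pm$. We get $\int\sigma\cdot(\varphi\xi+u\nabla\varphi)=0$. Since $\dv\sigma=0$, this says that $(x-x_0)\cdot\Lambda=0$ in $R$.

Given $\bar x\in\Omega$, use this with small $r$ and $x_0=\bar x+\frac32re_i$, $i=1,\dots,N$. The $N$ vectors $x-x_0$ form a basis for $x$ near $\bar x$. Hence $\Lambda=0$ near $\bar x$.

{\bf Step 3. Condition \eqref{C} implies $(M_1)$.} It is enough to prove $(M_1)$ along a subsequence of any given subsequence. The functions $\dist(\cdot,JV_n)$ are $1$-Lipschitz on the separable space $X$, so we may assume that they converge pointwise. Then
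\[
Z=\{u\in V:\dist(Ju,JV_n)\to0\}
\]
is a closed, hence weakly closed, linear subspace of $V$.

Every condenser in $\Omega$ has a potential in $Z$. Indeed, let $v_n$ be potentials in $\Omega_n$. By Step 2, a subsequence of $Jv_n$ converges weakly to $Jv$, where $v$ is a competitor in $\Omega$. By \eqref{C}, $v$ is a potential and $\|\nabla v_n\|_p\to\|\nabla v\|_p$. Uniform convexity gives $\nabla v_n\to\nabla v$ in $L^p$. Lemma~\ref{defect}(b) and $|\Omega_n\setminus\Omega|\to0$ give $v_n\to v$ in $L^p$. Since $\dist(Jv,JV_n)$ converges, its limit is zero and $v\in Z$.

Now let $u\in V$ with $0\le u\le1$. For integers $0\le k<m$, put $u_k=\min\{(mu-k)^+,1\}$. Exhaust $\Omega\cap\{u_k=0\}$ and $\{u_k=1\}$, up to null sets, by increasing compact sets. The corresponding potentials in $Z$ have energy at most $\|\nabla u_k\|_p^p$. A weak cluster point $h_k\in Z$ satisfies
\[
0\le h_k\le1,\qquad h_k=u_k\ \text{ a.e. outside }\{0<u_k<1\},\qquad\|\nabla h_k\|_p\le\|\nabla u_k\|_p .
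\]
The gradients $\nabla h_k$ are carried by the disjoint sets $\{0<u_k<1\}$. Hence $h=\frac1m\sum_kh_k\in Z$ satisfies $|h-u|\le1/m$ and $\|\nabla h\|_p\le\|\nabla u\|_p$. Letting $m\to\infty$ gives $u\in Z$. Such functions $u$ span a dense subspace of $V$, so $Z=V$.
\end{proof}

\section{Mosco-stability of optimal control problems}

We first record what Theorem~\ref{main} gives when the controls are not required to be solenoidal.

\begin{corollary}
Let energy spaces $V_n$ converge to $V$ in the sense of Mosco, and let $f\in X^*$. Let $\mathcal A\subset\mathcal M$ be any nonempty set. Let $I:\mathcal A\times X\to[0,\infty)$ be such that the functions $I(a,\cdot)$ are uniformly equicontinuous on bounded sets. Then
\[
\sup_{a\in\mathcal A}\big|I(a,Jy(V_n,a,f))-I(a,Jy(V,a,f))\big|\to0 .
\]
Consequently the infima over $\mathcal A$ converge. A sequence of controls is asymptotically optimal for the perturbed problems if and only if it is a minimizing sequence for the limit problem.
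\end{corollary}

\begin{proof}
All states lie in one bounded subset of $X$, so this follows from Theorem~\ref{main}(ii).
\end{proof}

We return to \eqref{cost}--\eqref{adm} and use the notion of \cite[Definition 5.1]{KM}.

\begin{definition}
The OCP is \emph{Mosco-stable} along $\Omega_n$ if its optimal values on $\Omega_n$ converge to the optimal value on $\Omega$ and the following holds. For any optimal triplets $(\U_n,y_n,z_n)$ on $\Omega_n$, the sequence $(\U_n,Jy_n,z_n)$ is bounded, and each of its weak-$*$ cluster points has the form $(\U,Jy,z)$ with $(\U,y,z)$ optimal on $\Omega$.
\end{definition}

\begin{theorem}\label{ocp}
Let $p\ge2$ and let $\Omega_n,\Omega$ be arbitrary open subsets of $D$. The following are equivalent:
\begin{enumerate}
\item[(a)] condition \eqref{C} holds;
\item[(b)] the OCP \eqref{cost}--\eqref{adm} is Mosco-stable along $\Omega_n$ for every solenoidal set $U_{ad}$, all $f\in X^*$ and $z_d\in L^p(D)$, and every Hammerstein equation satisfying (H).
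\end{enumerate}
In this case the sequences $Jy_n$ and $z_n$ of optimal states are strongly precompact.
\end{theorem}

\begin{proof}
Put $V_n=W^{1,p}(\Omega_n)$ and $V=W^{1,p}(\Omega)$, and assume (a). From any subsequence of optimal triplets, extract one along which $\U_n\to\U$ weakly-$*$. Theorems~\ref{captheorem} and~\ref{main} give $Jy_n-Jy(V,a_{\U_n},f)\to0$. Proposition~\ref{sol} then gives $Jy_n\to Jy$, where $y=y(V,a_\U,f)$. By $(H_1)$ we may assume that $z_n\to z\in\mathcal H(Jy)$. Since $|\Omega_n\triangle\Omega|\to0$,
\[
I_{\Omega_n}(\U_n,y_n,z_n)\to I_\Omega(\U,y,z).
\]

Let $(\bar\U,\bar y,\bar z)$ be any admissible triplet on $\Omega$, and put $\bar y_n=y(V_n,a_{\bar\U},f)$. Then $J\bar y_n\to J\bar y$, and $(H_2)$ provides $\bar z_n\in\mathcal H(J\bar y_n)$ with $\bar z_n\to\bar z$. Passing to the limit in
\[
I_{\Omega_n}(\U_n,y_n,z_n)\le I_{\Omega_n}(\bar\U,\bar y_n,\bar z_n)
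\]
shows that $(\U,y,z)$ is optimal. This proves (b) and the strong precompactness.

Now assume (b). Take $\mathcal B=0$, and let $U_{ad}$ consist of the identity matrix. For every $f$ we get $Jy_n\wto Jy$, and hence
\[
\int\Big(|y_n|^p+\sum_j|\partial_jy_n|^p\Big)=\langle f,Jy_n\rangle\to\langle f,Jy\rangle=\int\Big(|y|^p+\sum_j|\partial_jy|^p\Big).
\]
By uniform convexity, $Jy_n\to Jy$. So condition (iii) of Theorem~\ref{main} holds, and (a) follows from Theorem~\ref{captheorem}.
\end{proof}

Our proofs use truncation, which is not available in linearized elasticity. There the conclusion itself fails. For $G\subset\R^2$, let $\mathcal E(G)$ be the space of $u\in L^2(G;\R^2)$ whose symmetric gradient $e(u)$ lies in $L^2(G)$. Define Mosco convergence as before, now with $Ju=(u,e(u))$. By \eqref{cross} with a fixed operator, it still implies stability for each fixed bounded and coercive elasticity tensor.

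\begin{theorem}\label{elast}
Let $\Omega=(0,1)^2$. There are open sets $\Omega_n$, each obtained from $\Omega$ by removing finitely many segments, functions $b_n=b_n(x_1)$ with values in $\{0,1\}$, and a smooth load $f$ with the following properties. The spaces $\mathcal E(\Omega_n)$ converge to $\mathcal E(\Omega)$ in the sense of Mosco. However, let $y_n$ and $u_n$ solve
\begin{equation}\label{lame}
\int\big(e(y):e(v)+b_n\,e_{22}(y)\,e_{22}(v)+y\cdot v\big)=\int f\cdot v\qquad\forall\,v
\end{equation}
in $\mathcal E(\Omega_n)$ and in $\mathcal E(\Omega)$, respectively. Then $\liminf_n\|y_n-u_n\|_{L^2}>0$.
\end{theorem}

The proof is in the Appendix.

\begin{remark}
The tensors in \eqref{lame} map every constant strain to a divergence-free stress. So even the elastic analogue of the solenoidal constraint does not restore uniformity.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{equi}}
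We may assume that $u_n\wto u$ in $V$, so that $u_n\to u$ in $L^p_{loc}(\Omega)$. Suppose that functions $z_n$ and a smooth $\psi\ge0$ satisfy $\psi(u_n-z_n)\in V$ and $(u_n-z_n)\nabla\psi\to0$ in $L^p$. Put $S_n=\{\psi>0,\ Ju_n\ne Jz_n\}$. Testing \eqref{state} with $\psi(u_n-z_n)$ and using \eqref{struct} and Young's inequality, we get
\begin{equation}\label{cacc}
\int_{S_n}\psi|Ju_n|^p\le C\int_{S_n}\psi\big(|Jz_n|^p+|f|^q\big)+o(1).
\end{equation}

First take a ball $B\subset\subset\Omega$, a function $\psi\in C_0^\infty(B)$, and $z_n$ from Theorem~\ref{decomp}. The functions $u_n-z_n$ have bounded gradients in $L^p(B)$ and vanish outside sets whose measure tends to zero. By the Sobolev--Poincar\'e inequality, they tend to zero in $L^p(B)$. Thus $|Jz_n|^p$ is equi-integrable on $B$, and the right-hand side of \eqref{cacc} tends to zero. Since $\psi Ju_n=\psi Jz_n$ outside $S_n$, the sequence $\psi|Ju_n|^p$ is equi-integrable. A diagonal argument gives a subsequence along which $|Ju_n|^p$ is equi-integrable on every compact subset of $\Omega$.

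Next take $z_n=u$ and $\psi=1-\phi$, where $\phi\in C_0^\infty(\Omega)$ and $0\le\phi\le1$. Then \eqref{cacc} gives
\[
\limsup_n\int_\Omega(1-\phi)|Ju_n|^p\le C\int_\Omega(1-\phi)\big(|Ju|^p+|f|^q\big).
\]
The right-hand side can be made arbitrarily small, which proves the lemma. \qed

\subsection{Proof of Theorem \ref{elast}}
We build a thin layer of cracks which transmits constant stresses almost perfectly, but does not transmit a certain nonconstant one. As in Chambolle \cite{Cha}, stresses are described by Airy functions that are affine on the cracks.

{\bf Step 1. The cracks.} We write a polygonal line as the list of its vertices. Consider the trees
\begin{align*}
A_0={}&[(0,1),(3,1),(3,0)]\cup[(2,1),(2,0)]\cup[(1,1),(0,-1)]\\
&\cup[(1,1),(1,-2),(-3,-2),(-4,0)],\\
B_0={}&[(8,-1),(2,-1),(2,0)]\cup[(3,-1),(3,0)]\cup[(7,-1),(8,1)]\\
&\cup[(7,-1),(7,-2),(12,-2),(12,0)].
\end{align*}
For $j\in\mathbb Z$, let $A_j,B_j$ be their images under $(x_1,x_2)\mapsto(x_1+8j,(-1)^jx_2)$. Inspection of the strip $0\le x_1\le8$ shows that distinct trees meet only at the following \emph{contact points}:
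\begin{equation}\label{contacts}
\begin{gathered}
B_{j-1}\cap A_j=\{(8j,\pm1)\},\qquad A_j\cap B_j=\{(8j+2,0),(8j+3,0)\},\\
B_{j-1}\cap A_{j+1}=\{(8j+4,0)\}.
\end{gathered}
\end{equation}
Each contact point is a tip of exactly two trees.

Let $n$ be large and put $d=n^{-3}$. For a tree $\Gamma$, let $\Gamma^d$ be the connected set left after removing the open discs of radius $d$ about its tips. Put
\[
Y=(-2,2)^2,\qquad K_n=\frac1{8n}\bigcup_{|j|\le n}(A_j^d\cup B_j^d),\qquad R_n=[-\tfrac54,\tfrac54]\times[-\tfrac1n,\tfrac1n].
\]
Then $K_n\subset R_n$. Let $\mathcal E_n$ consist of the $v\in\mathcal E(Y\setminus K_n)$ that vanish near $\partial Y$.

{\bf Step 2. Constant stresses are transmitted.} We claim that
\begin{equation}\label{pass}
\Big|\int_Ye(v)\Big|\le C\sqrt{\frac{\log n}{n}}\,\|e(v)\|_2\qquad\forall\,v\in\mathcal E_n .
\end{equation}
Let $Q=\frac12c_1x_1^2+c_2x_1x_2+\frac12c_3x_2^2$ with $|c_i|\le1$. Define the affine functions
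\[
\ell_{A_j}=c_1\big((8j+4)x_1-32j(j+1)\big)+8jc_2x_2,\qquad\ell_{B_j}=\ell_{A_j}+8c_2x_2 .
\]
Within distance $1$ of a tree $\Gamma$, the function $\ell_\Gamma-Q$ and its derivatives are bounded independently of $j$. Moreover,
\[
\ell_{A_j}-\ell_{B_{j-1}}=8c_1(x_1-8j),\qquad\ell_{A_{j+1}}-\ell_{B_{j-1}}=16c_1(x_1-8j-4)+8c_2x_2 .
\]
So at each contact point in \eqref{contacts} the two affine functions agree.

Choose smooth cut-off functions $\zeta_\Gamma$, supported within distance $1$ of $\Gamma$, equal to $1$ near $\Gamma^d$ and to $0$ near all other shortened trees. Consider the disc of radius $1/10$ about a contact point $\bar x$ of $\Gamma$ and $\Gamma'$. There we require $\zeta_\Gamma+\zeta_{\Gamma'}=1$, with all other cut-offs zero. We take $\zeta_\Gamma$ in this disc to be a function of the polar angle, smoothed in $|x-\bar x|<d/2$. Then $|\nabla^k\zeta_\Gamma|\le C(d+|x-\bar x|)^{-k}$ for $k=0,1,2$. Outside these discs the cut-offs are chosen periodically and independently of $d$.

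Put $\varphi=Q+\sum_\Gamma\zeta_\Gamma(\ell_\Gamma-Q)$. It is affine near each $\Gamma^d$. In the disc about $\bar x$ it equals $\ell_{\Gamma'}+\zeta_\Gamma(\ell_\Gamma-\ell_{\Gamma'})$, so $|\nabla^2\varphi|\le C/(d+|x-\bar x|)$ there. Elsewhere $|\nabla^2\varphi|\le C$. The function $\varphi-Q$ and its gradient are bounded, and they vanish for $|x_2|>3$.

Multiply $\varphi-Q$ by a cut-off equal to $1$ for $|x_1|\le8n+13$ and to $0$ for $|x_1|\ge8n+14$, and call the product $\omega$. Then $\int|\nabla^2\omega|^2\le Cn\log n$. The symmetric field
\[
S(x)=\cof\big(\nabla^2Q+(\nabla^2\omega)(8nx)\big)
\]
is smooth and divergence-free, and it vanishes near $K_n$. Hence $\int S:e(v)=0$ for $v\in\mathcal E_n$. Since $\|S-\cof\nabla^2Q\|_2^2\le Cn^{-1}\log n$, we obtain \eqref{pass}.

{\bf Step 3. A nonconstant stress is not transmitted.} Let $b=\chi_{\{x_1>0\}}$. We claim that there are $c>0$ and, for all large $n$, functions $w_n\in\mathcal E_n$ with
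\begin{equation}\label{block}
\|e(w_n)\|_2=1,\qquad m_n:=\int_Y(1+b)\,e_{22}(w_n)\ge c .
\end{equation}

Suppose not. Then along a subsequence there are symmetric fields $S_n$, orthogonal to $e(\mathcal E_n)$, which converge in $L^2(Y)$ to $\operatorname{diag}(0,1+b)$. They are divergence-free in $Y$. Hence $S_n=\cof\nabla^2\varphi_n$, where $\varphi_n\to\varphi_*$ in $H^2(Y)$, $\varphi_*=\varphi_*(x_1)$ and $\varphi_*''=1+b$.

Test the orthogonality with fields supported in a small disc, smooth on one side of a segment of $K_n$ and zero on the other. This shows that the trace of $\nabla\varphi_n$ is constant along each edge. The constants agree on adjacent edges, because the trace of an $H^1$ function cannot jump. Put $\psi(x)=8n\,\varphi_n(x/(8n))$, so that $\|\nabla^2\psi\|_2\le C$. For each tree with $|j|\le n$ there is thus an affine function $L_\Gamma$ such that $\psi=L_\Gamma$ and $\nabla\psi=\nabla L_\Gamma$ on $\Gamma^d$.

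Let $\bar x$ be a contact point of two such trees $\Gamma,\Gamma'$. Apply the Poincar\'e, Sobolev and trace inequalities in the disc of radius $2d$ about $\bar x$. They give an affine function $L$ with $|\psi-L|\le Cd$ in the disc and $|\nabla L_\Gamma-\nabla L|+|\nabla L_{\Gamma'}-\nabla L|\le C$. Hence
\[
|L_\Gamma(\bar x)-L_{\Gamma'}(\bar x)|\le Cd .
\]

Let $\lambda_j(t)=L_{A_j}(t,0)$, and let $s_j$ be its slope. The two contacts of $A_j$ with $B_j$ give $L_{B_j}(t,0)=\lambda_j(t)+O(d)$ for $|t-8j|\le12$. The other contacts in \eqref{contacts} then give
\[
(\lambda_j-\lambda_{j-1})(8j)=O(d),\qquad(\lambda_{j+1}-\lambda_{j-1})(8j+4)=O(d).
\]
Combining these relations, we find
\[
4(s_j-s_{j-1})-4(s_{j+1}-s_j)=O(d)\qquad\text{for }|j|<n .
\]
So $s_j$ differs from an affine function of $j$ by $O(n^2d)=O(1/n)$.

For $-n\le j<n$, the rectangle $\Pi_j=(8j,8j+8)\times(-2,2)$ contains a unit segment of $A_j^d$, on which $\partial_1\psi=s_j$. The trace and Poincar\'e inequalities give
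\[
\int_{8j}^{8j+8}|\partial_1\psi(t,0)-s_j|^2\,dt\le C\int_{\Pi_j}|\nabla^2\psi|^2 .
\]
Sum over $j$ and rescale. The step function equal to $s_j$ on $[j/n,(j+1)/n)$ is then within $Cn^{-1/2}$ of $\partial_1\varphi_n(\cdot,0)$ in $L^2(-1,1)$, so it converges to $\varphi_*'$. It follows that $\varphi_*'$ is affine on $(-1,1)$. This contradicts $\varphi_*''=1+b$ and proves \eqref{block}.

{\bf Step 4. Mosco convergence.} Choose $\e_n\to0$ such that $1/(4\e_n)$ is an integer and $\e_n\|w_n\|_2\to0$. Tile $\Omega$ by squares $Y_i=x^i+\e_nY$, and put
\[
\Omega_n=\Omega\setminus\bigcup_i(x^i+\e_nK_n),\qquad b_n(x)=b\big((x-x^i)/\e_n\big)\ \text{ on }Y_i .
\]
Condition $(M_1)$ holds by restriction.

To prove $(M_2)$, let $v_n$ be bounded in $\mathcal E(\Omega_n)$. The set $Y\setminus R_n$ is a union of four rectangles whose shapes and overlaps do not degenerate, so Korn's inequality holds on it uniformly in $n$. Put $Y_i'=Y_i\setminus(x^i+\e_nR_n)$. There are infinitesimal rigid motions $r_i$ with
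\[
\|v_n-r_i\|_{L^2(Y_i')}\le C\e_n\|e(v_n)\|_{L^2(Y_i)},\qquad\|r_i\|_{L^2(Y_i)}\le C\|r_i\|_{L^2(Y_i')} .
\]
Fix $\zeta\in C_0^\infty(Y)$ equal to $1$ near $[-\frac54,\frac54]^2$, and put $z_n=\zeta((x-x^i)/\e_n)(v_n-r_i)$ on $Y_i$. Then $v_n-z_n\in\mathcal E(\Omega)$, since it is rigid near the cracks.

The estimates above show that $Jz_n$ is bounded in $L^2$ and that $z_n\to0$ in measure. By \eqref{pass}, the piecewise constant field formed by the averages of $e(z_n)$ over the squares $Y_i$ tends to zero in $L^2$. Hence $Jz_n\wto0$. As $J\mathcal E(\Omega)$ is weakly closed, $(M_2)$ follows.

{\bf Step 5. Failure of uniformity.} Let $u^*=(0,\cos\pi x_2)$ and $f=(1+\frac32\pi^2)u^*$. For $y=u^*$ and $v\in\mathcal E(\Omega)=H^1(\Omega;\R^2)$, integration by parts in $x_2$ shows that the two sides of \eqref{lame} differ by
\[
\pi^2\int(b_n-\tfrac12)\,u^*\cdot v .
\]
Since $b_n\wto\frac12$, Rellich's theorem shows that this tends to zero uniformly for bounded $v$. Hence $Ju_n\to Ju^*$.

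The bilinear form in \eqref{lame} is symmetric and $\mathcal E(\Omega)\subset\mathcal E(\Omega_n)$. Therefore
\[
\|Jy_n-Ju_n\|_2^2\le\int f\cdot(y_n-u_n).
\]
Suppose that $\|y_n-u_n\|_2\to0$ along a subsequence. Then $Jy_n\to Ju^*$ along it. Test \eqref{lame} for $y_n$ with the field $\hat w_n$ equal to $\e_nw_n((x-x^i)/\e_n)$ on $Y_i$. Since $\|\hat w_n\|_2\to0$ and $\|e(\hat w_n)\|_2=\frac14$, we obtain
\[
\int_\Omega(1+b_n)\sin(\pi x_2)\,e_{22}(\hat w_n)\to0 .
\]
On the other hand, freezing $\sin\pi x_2$ on each $Y_i$ shows that this integral equals $m_n/(8\pi)+o(1)$. This contradicts \eqref{block}. \qed

\end{document}
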